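# Envelope Theorems Without an Asymptotic Condition: Kinks and Cycles in Strongly Concave Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask where the value function of a deterministic concave dynamic program can fail to be differentiable when constraints are active. The payoff is continuously differentiable and strongly concave in the choice, and the constraints have locally Lipschitz gradients. We work on a compact invariant set of interior states at which the active constraints are linearly independent. With one state variable, and any number of controls and constraints, every kink is isolated and is carried by the optimal policy, in finitely many steps, onto one of finitely many cycles. Along every path that avoids a finite set of exceptional cycles, the asymptotic condition used in the literature to prove differentiability holds automatically. If there is no such cycle and the payoff also has a locally Lipschitz gradient, the derivative of the value function is Hölder continuous. With several state variables, kinks are nowhere dense under a rank condition. Without it they can be dense, already with two state variables and infinitely differentiable primitives.

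**Keywords** Envelope theorem · Concave dynamic programming · Active constraints · Shadow prices · Optimal cycles

## 1 Introduction

The envelope theorem of dynamic programming identifies the derivative of the value function with the shadow price of the state. In a smooth concave program with interior optimal choices, this derivative exists by the theorem of Benveniste and Scheinkman [1].

Capacity limits, irreversibility and full employment conditions are, however, often active. The value function may then have *kinks*, that is, states at which it is not differentiable and the shadow price is not unique. Smooth primitives and a constraint qualification do not rule this out. The objective in Bellman's equation contains the value function itself, so a kink tomorrow can produce a kink today.

Rincón-Zapatero and Santos [2] proved differentiability under linear independence of the active constraints and an asymptotic condition. The latter requires that future shadow prices, multiplied by a discounted product of constraint derivatives, vanish along the optimal path. They also gave examples of nondifferentiability when their hypotheses fail. Marimon and Werner [3] showed how to select multipliers consistently when the value function is not differentiable. Morand, Reffett and Tarafdar [4] developed envelope theorems for Lipschitz programs (see [5,6] for later work on nonconvex dynamic programs). Their Proposition 4.4 asserts that, in the concave case, a constraint qualification gives continuous differentiability with no asymptotic condition.

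That assertion is too strong, as Sect. 4.1 shows, but it suggests a question that does not seem to have been asked: *if the asymptotic condition is simply dropped, where can the kinks be?* Concavity alone says little, since a concave function of one variable can have a dense set of kinks. Moreover, optimal paths can be chaotic [7,8], so the asymptotic condition may concern uncountably many aperiodic paths.

We answer this question for the deterministic programs of Sect. 2. Besides linear independence on a compact invariant set of interior states, we assume strong concavity in the choice and locally Lipschitz constraint gradients. These last two hypotheses are not made in [2,4].

In Sect. 3 we prove that, with one state variable, the asymptotic condition can fail only on paths that land exactly on one of finitely many cycles. Every kink is therefore eventually periodic, and a finite test decides which cycles are kinked. Thus the value function is differentiable on the invariant set if and only if it is differentiable at the periodic points. We also obtain a Hölder estimate for its derivative when there is no exceptional cycle and the payoff gradient is locally Lipschitz. With several state variables and a rank condition, kinks are nowhere dense, and finitely many Lipschitz hypersurfaces take the place of the cycles.

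In Sect. 4 we recover the conclusion of [4] for scalar programs with monotone controls. We also show that kinked cycles of every period occur, and that kinks can be dense in the plane when the rank condition fails.

Our tools include the support prices of Weitzman [9] and the value loss method surveyed by McKenzie [10]. The closest arguments are those of Montrucchio [11], Sorger [12], and Montrucchio and Sorger [13], who use concavity and discounting to limit the rate at which optimal paths separate. Such bounds do not by themselves control the product in the asymptotic condition, because constraint derivatives need not be derivatives of the policy. Lemma 3.2 below supplies the link.

## 2 Concave Dynamic Programs

We consider programs of the form:

$$V(s)=\max_{a=(b,z)\in D(s)}\{f(a,s)+\beta V(b)\},\qquad D(s)=\{a\in A: g(a,s)\le 0\},\tag{1}$$

where $0<\beta<1$ and $g=(g_1,\dots,g_\ell)$. The state space $S\subset\mathbb R^n$ is bounded, open and convex. A choice consists of the next state $b$ and other controls $z$. Thus $A=S\times Z$ with $Z\subset\mathbb R^d$ open and convex, and $d=0$ is allowed. Prices and multipliers are row vectors, and the subscripts $a,b,z,s$ denote partial derivatives.

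**Assumption (i)** *The functions $f$ and $-g_i$ are concave and continuously differentiable on $A\times S$, and each $\nabla g_i$ is locally Lipschitz. The correspondence $D$ is nonempty valued, near each state its values lie in a compact subset of $A$, and $f$ is bounded on its graph.*

**Assumption (ii)** *For some $\alpha>0$, the function $f(a,s)+\alpha|a|^2$ is concave.*

By the usual contraction argument [14], (1) has a unique bounded solution $V$, which is concave and equals the maximal discounted payoff. The maximizer $a(s)=(h(s),z(s))$ is unique. It is continuous, since any limit of maximizers is feasible and attains $V$. We write $w(s)=(a(s),s)$ and $s_t=h^t(s)$, and similarly $x_t$, $y_t$ for the optimal paths from $x$, $y$. The superdifferential of $V$ is denoted by $\partial V$ (see Appendix A).

### 2.1 Constraint Qualifications

Let $I(s)=\{i:g_i(w(s))=0\}$ be the set of active constraints.

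**Assumption (iii)** *The set $K\subset S$ is compact and $h(K)\subset K$. For each $s\in K$, the vectors $\nabla_a g_i(w(s))$, $i\in I(s)$, are linearly independent.*

Assumptions (i)–(iii) are in force throughout. The letter $C$ denotes constants that depend only on the program and on $K$. Since $I(s')\subset I(s)$ for $s'$ near $s$, compactness gives:

$$|\nu|\le C\,|\nu g_a(w(s))|\quad\text{for all }s\in K\text{ and all }\nu\in\mathbb R^\ell\text{ supported in }I(s).\tag{2}$$

**Definition 2.1** For $s\in K$, let

$$N(s)=\{\nu\in\mathbb R^\ell:\ \nu\text{ is supported in }I(s),\ \nu g_z(w(s))=0\},\qquad r(s)=\dim N(s).$$

Set $K_1=\{s\in K:r(s)\ge1\}$ and $\Lambda=\{s\in K:s_t\in K_1\text{ for all }t\ge0\}$.

By (2), the map $\nu\mapsto\nu g_b$ is injective on $N(s)$, so $r(s)\le n$. The rank $r(s)$ counts the directions in which the active constraints determine the next state to first order, whatever the other controls. If $d=0$, it is the number of active constraints.

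### 2.2 Shadow Prices

**Definition 2.2** Let $w_t=(a_t,s_t)$ be a feasible path, so that $a_t=(s_{t+1},z_t)\in D(s_t)$. A *price sequence* along it is a bounded sequence $(p_t,\lambda_t)$ with $\lambda_t\ge0$, $\lambda_tg(w_t)=0$ and

$$p_t=(f_s-\lambda_tg_s)(w_t),\qquad (f_a-\lambda_tg_a)(w_t)+\beta(p_{t+1},0)=0.\tag{3}$$

The next lemma is essentially known [2,3,9,10].

**Lemma 2.1** (a) *A feasible path that has a price sequence is optimal, and $p_t\in\partial V(s_t)$ for all $t$.*

(b) *If $s\in K$, every $p\in\partial V(s)$ is the initial price of a price sequence along the optimal path. These sequences are bounded uniformly over $K$.*

(c) *If $x,y\in K$, $p\in\partial V(x)$ and $q\in\partial V(y)$, then*

$$\sum_{t\ge0}\beta^t|w(y_t)-w(x_t)|^2\le C\,|y-x|\,\big(|y-x|+|p-q|\big).\tag{4}$$

*Proof* (a) Let $y\in S$. Since $f-\lambda_tg+\alpha|a|^2$ is concave and $\lambda_tg(w(y_t))\le0$, (3) gives:

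$$f(w(y_t))\le f(w_t)+p_t(y_t-s_t)-\beta p_{t+1}(y_{t+1}-s_{t+1})-\alpha|a(y_t)-a_t|^2.$$

Multiplying by $\beta^t$ and summing, we obtain:

$$V(y)\le\sum_t\beta^tf(w_t)+p_0(y-s_0)-\alpha\sum_t\beta^t|a(y_t)-a_t|^2.\tag{5}$$

Taking $y=s_0$ proves optimality, and then (5) shows that $p_0\in\partial V(s_0)$. The same argument applies from every later date.

(b) The point $w(s)$ maximizes the concave function $f(a',s')+\beta V(b')-ps'$ subject to $g(a',s')\le0$. Linear independence implies Slater's condition. The Kuhn–Tucker theorem therefore gives $\lambda_0$ and $p_1\in\partial V(s_1)$ satisfying the conditions at $t=0$, and we iterate. The uniform bounds follow from the boundedness of $\partial V$ on $K$ and from (2).

(c) Combining (5) with $V(x)\le V(y)+q(x-y)$ gives

$$\alpha\sum_t\beta^t|a(y_t)-a(x_t)|^2\le(p-q)(y-x).$$

Since $|y_{t+1}-x_{t+1}|\le|a(y_t)-a(x_t)|$, (4) follows. □

We borrow a term from asset pricing for the solutions of the homogeneous version of (3).

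**Definition 2.3** A *bubble* at $s\in K$ is a bounded sequence $(\delta_t,\nu_t)$ with $\delta_0\ne0$, $\nu_t\in N(s_t)$ and

$$\delta_t=-\nu_tg_s(w(s_t)),\qquad\beta\delta_{t+1}=\nu_tg_b(w(s_t)).\tag{6}$$

By (2), $|\nu_t|\le C|\delta_{t+1}|$. By induction, no $\delta_t$ and no $\nu_t$ vanishes, so $s\in\Lambda$.

If $s\in K$ is a kink, the difference of two price sequences with distinct initial prices is a bubble. Hence *every kink in $K$ carries a bubble, lies in $\Lambda$, and has only kinks on its optimal path.*

Conversely, suppose that $s$ carries a bubble and a price sequence whose active multipliers are bounded away from zero. Adding a small multiple of the bubble gives a second price sequence, so $s$ is a kink.

## 3 Envelope Theorems

### 3.1 A Central Result on Bubbles

The following condition, reminiscent of the constant rank qualification of Janin [15], always holds when $n=1$.

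**Criterion 3.1** *The rank $r$ takes at most one positive value on $K$.*

It allows the set of active constraints to vary. We first show that such variations matter only to second order.

**Lemma 3.1** *The sets $K_1$ and $\Lambda$ are compact. Under Criterion 3.1, for all $x,y\in K_1$ and $\nu\in N(x)$:*

$$\big|\nu\nabla g(w(x))\,(w(y)-w(x))\big|\le C\,|\nu|\,|w(y)-w(x)|^2.$$

*Proof* Fix $c\in K$, let $I=I(c)$, and let $M(s)$ consist of the rows of $g_z(w(s))$ indexed by $I$. For $s\in K$ near $c$, we have $I(s)\subset I$, so $N(s)$ is contained in the left kernel of $M(s)$. That kernel has dimension at most $r(c)$, because the rank of a matrix is lower semicontinuous. Thus $r$ is upper semicontinuous, and $K_1$ and $\Lambda$ are compact.

Now let $c\in K_1$. For $s\in K_1$ near $c$, Criterion 3.1 gives $r(s)=r(c)$. Hence $N(s)$ is the whole left kernel of $M(s)$, and $M(s)$ has the same rank as $M(c)$. Its positive singular values, if any, stay away from zero, so

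$$\operatorname{dist}(\nu,N(s))\le C|\nu M(s)|\quad\text{for all }\nu\in\mathbb R^I.$$

Take $x,y\in K_1$ near $c$ and $\nu\in N(x)$, and put $\Delta=|w(y)-w(x)|$. Since $|\nu M(y)|=|\nu(M(y)-M(x))|\le C|\nu|\Delta$, there is $\nu'\in N(y)$ with $|\nu-\nu'|\le C|\nu|\Delta$. Then

$$\nu g(w(y))=\sum_{i\in I(x)\setminus I(y)}(\nu_i-\nu_i')\,\big(g_i(w(y))-g_i(w(x))\big),$$

which is at most $C|\nu|\Delta^2$ in absolute value. Also $\nu g(w(x))=0$, and $\nabla g$ is Lipschitz on the convex hull of $w(K)$. Taylor's formula now gives the inequality near $c$.

By compactness, it holds whenever $|x-y|<\eta$, for some $\eta>0$. For the remaining pairs $\Delta\ge\eta$, and it suffices to enlarge $C$. □

**Lemma 3.2** *Under Criterion 3.1, let $(\delta_t,\nu_t)$ be a bubble at $x$. For all $y\in\Lambda$, $p\in\partial V(x)$ and $q\in\partial V(y)$:*

$$|\delta_0(y-x)|\le C\,\sup_t|\delta_t|\;|y-x|\,\big(|y-x|+|p-q|\big).\tag{7}$$

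*In particular, $\delta_0(y-x)=o(|y-x|)$ as $y\to x$ in $\Lambda$.*

*Proof* Let $e_t=\delta_t(y_t-x_t)$, a bounded sequence. By (6) and $\nu_tg_z=0$:

$$\beta e_{t+1}-e_t=\nu_t\nabla g(w(x_t))\,(w(y_t)-w(x_t)).$$

Multiply by $\beta^t$ and sum. Both paths remain in $K_1$, so Lemma 3.1 and $|\nu_t|\le C|\delta_{t+1}|$ give:

$$|e_0|\le C\sup_t|\delta_t|\sum_t\beta^t|w(y_t)-w(x_t)|^2.$$

Now (7) follows from (4). For the last claim, take $p$ to be the point of $\partial V(x)$ nearest to $q$. Then $|p-q|\to0$ by upper hemicontinuity of $\partial V$. □

A *Lipschitz hypersurface* is the graph of a Lipschitz function over a hyperplane. When $n=1$, it is a point.

**Theorem 3.1** *Under Criterion 3.1:*

(a) *The kinks in $K$ lie on the boundary of the closed set $\Lambda$. Hence $V$ is continuously differentiable on a dense open subset of the interior of $K$.*

(b) *There is a finite union of Lipschitz hypersurfaces that the optimal path from every kink in $K$ visits infinitely often.*

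*Proof* (a) A kink $x$ carries a bubble. If $x$ were interior to $\Lambda$, we could let $y\to x$ in the direction of $\delta_0$, contradicting Lemma 3.2. The boundary of a closed set is closed and nowhere dense.

(b) Let $H$ be the set of states carrying a bubble with $|\delta_0|=1$ and $\sup_t|\delta_t|\le2$. For each $x\in H$, choose such a bubble and some $p\in\partial V(x)$. Divide $H$ into finitely many classes, in each of which $x$, $p$ and $\delta_0$ vary by at most $\varepsilon$. Let $e$ be the vector $\delta_0$ of one member of a class. By (7), any two members satisfy

$$|e(y-x)|\le(1+4C)\,\varepsilon\,|y-x|\le\tfrac12|y-x|$$

if $\varepsilon$ is small. The class therefore lies in the graph of a Lipschitz function over $e^\perp$.

Given a bubble at a kink $s$ and a date $T$, choose $t\ge T$ with $|\delta_t|\ge\frac12\sup_{k\ge T}|\delta_k|$. Shifting and rescaling the bubble shows that $s_t\in H$. □

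**Application** If $d=0$, Criterion 3.1 holds whenever at most one constraint is active at a time, as with a single transformation frontier and any number of capital goods. If $r$ is constant on $K$, then $\Lambda$ is empty or equal to $K$, so $V$ is continuously differentiable on the interior of $K$. Thus constraints that are always active are as harmless as constraints that are never active.

### 3.2 One State Variable

For the rest of Sect. 3, let $n=1$, with $d$ and $\ell$ arbitrary. Define:

$$G(s)=-\frac{\nu g_s(w(s))}{\nu g_b(w(s))}\quad\text{for }s\in K_1,\ \nu\in N(s)\setminus\{0\},$$

and $G(s)=0$ on $K\setminus K_1$. This is the slope that the active constraints impose on the next state.

The unique $\nu\in N(s)$ with $\nu g_b=1$ is bounded by (2) and has a closed graph as a function of $s\in K_1$. Hence $G$ is continuous on $K_1$, and $|G|$ is upper semicontinuous on $K$. The same is then true of the products

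$$P_t(s)=\beta^t\,|G(s_0)\cdots G(s_{t-1})|,\qquad P_0=1,$$

which satisfy $P_{t+k}(s)=P_t(s)P_k(s_t)$.

Every $\nu\in N(s)$ annihilates $g_bG(s)+g_s$. By the Fredholm alternative, there is $v(s)\in\mathbb R^{1+d}$ with first coordinate $G(s)$ such that

$$\nabla_ag_i(w(s))\,v(s)=-\nabla_sg_i(w(s)),\qquad i\in I(s).\tag{8}$$

Put $F(s)=f_s(w(s))+f_a(w(s))v(s)$. By (3), every price sequence satisfies:

$$p_t=F(s_t)+\beta G(s_t)\,p_{t+1}.\tag{9}$$

The asymptotic condition of [2] says, in this setting, that the remainder obtained by iterating (9) tends to zero. Since prices are bounded, it holds whenever $P_t(s)\to0$.

Similarly, (6) gives $\delta_t=\beta G(s_t)\delta_{t+1}$. If no $G(s_t)$ vanishes, then (6) has exactly one solution with $\delta_0=1$ and $\nu_t\in N(s_t)$. It satisfies $|\delta_t|=1/P_t(s)$, and is a bubble if and only if $\inf_tP_t(s)>0$.

**Definition 3.1** A cycle $s_0,\dots,s_{m-1}$ of $h$ in $K$ is *exceptional* if $|\sigma|\ge1$, where

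$$\sigma=\beta^mG(s_0)\cdots G(s_{m-1}).$$

Steady states count as cycles of period one. We can now state our main result.

**Theorem 3.2** *Let $n=1$.*

(a) *There are finitely many exceptional cycles. Denote their union by $\Gamma$.*

(b) *There is $\gamma<1$ such that $P_t(s)\le C\gamma^t$ whenever $s\in\Lambda$ and $s_0,\dots,s_{t-1}\notin\Gamma$.*

(c) *If the optimal path from $s\in K$ never meets $\Gamma$, then $P_t(s)\to0$, $V$ is differentiable at $s$, and*

$$V'(s)=\sum_{t\ge0}\beta^t\,G(s_0)\cdots G(s_{t-1})\,F(s_t).$$

(d) *Every kink $s\in K$ is isolated among the kinks in $K$. Its optimal path first meets $\Gamma$ at a finite date $\tau$, on a cycle of kinks, and the length of $\partial V(s)$ is at most $C\gamma^\tau$.*

*Proof* The set

$$E=\{s\in K:P_t(s)\ge1\text{ for all }t\}$$

is compact by upper semicontinuity, and each of its points carries a bubble. Since $n=1$, Lemma 3.2 implies that any point carrying a bubble is isolated in $\Lambda$. Therefore $E$ is finite and $\Lambda\setminus E$ is compact.

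(a) Let $s$ lie on an exceptional cycle of period $m$, and let $j$ minimize $P_j(s)$ over $0\le j<m$. Since $P_m(s)\ge1$, we have $P_t(s)\ge P_j(s)>0$ for all $t$, so $s_j\in E$. Every exceptional cycle thus meets the finite set $E$.

(b) The relatively open sets $\{P_k<1-1/j\}$, with $j\ge2$ and $k\ge1$, cover $\Lambda\setminus E$. Hence there are $T\ge1$ and $\vartheta\in(0,1)$ such that every $x\in\Lambda\setminus E$ has $P_k(x)\le\vartheta$ for some $1\le k\le T$.

A periodic point of $E$ belongs to $\Gamma$. So if $s_0,\dots,s_{t-1}$ avoid $\Gamma$, each point of $E$ occurs at most once among them. Cut the dates $0,\dots,t-1$ into consecutive blocks as follows. A block starting in $E$ has length one. A block starting at $x\notin E$ has a length $k\le T$ with $P_k(x)\le\vartheta$. The last block may be incomplete. With $e=\operatorname{card}E$ and $M=\max\{1,\beta\sup|G|\}$, we obtain:

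$$P_t(s)\le M^{e+T}\,\vartheta^{(t-e-T)/T}.$$

This proves (b) with $\gamma=\vartheta^{1/T}$.

(c) If $s\notin\Lambda$, then $P_t(s)=0$ for large $t$. Otherwise (b) applies. Iterating (9) shows that every $p_0\in\partial V(s)$ equals the sum of the series.

(d) A kink carries a bubble, so it is isolated in $\Lambda$, which contains all the kinks in $K$. Its path consists of kinks and meets $\Gamma$ by (c). By (9), two price sequences satisfy $|p_0-p_0'|=P_\tau(s)|p_\tau-p_\tau'|$, and (b) gives the bound. □

### 3.3 Kinked Cycles

It remains to decide which exceptional cycles are kinked. The price sequences along a cycle of period $m$ form a convex set that is compact under termwise convergence and invariant under the shift by $m$ dates. A limit point of averages of shifts is therefore an $m$-periodic price sequence.

We call the cycle *strictly complementary* if some $m$-periodic price sequence has all its active multipliers positive.

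**Proposition 3.1** *Let $s$ lie on an exceptional cycle of period $m$. Let $(\bar p_t,\bar\lambda_t)$ be an $m$-periodic price sequence, and let $(\delta_t,\nu_t)$ be the bubble with $\delta_0=1$.*

(a) *The cycle consists of kinks if and only if the numbers $\nu_{t,i}$, taken over all $t<2m$ and $i\in I(s_t)$ with $\bar\lambda_{t,i}=0$, are all nonnegative or all nonpositive. In particular, a strictly complementary exceptional cycle consists of kinks.*

(b) *If the cycle is strictly complementary and $|\sigma|>1$, then $h^{2m}(y)=s$ for all $y\in K$ near $s$.*

*Proof* (a) The price sequences at $s$ are exactly the sequences $(\bar p,\bar\lambda)+\varepsilon(\delta,\nu)$ with $\bar\lambda_t+\varepsilon\nu_t\ge0$ for all $t$. The admissible $\varepsilon$ form an interval $J$, and $\partial V(s)=\bar p_0+J$. Since $\nu_{t+2m}=\sigma^{-2}\nu_t$ and $\sigma^2\ge1$, the inequalities for $t<2m$ imply the others. They have a solution $\varepsilon\ne0$ exactly under the stated sign condition.

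(b) Choose $\bar\lambda$ with positive active multipliers. Then $J$ is compact and contains $0$ in its interior. Every price sequence at $s$ has $p_{2m}\in\bar p_0+\sigma^{-2}J$, which lies in the interior of $\partial V(s)$.

Let $y^j\to s$ in $K$, and choose a price sequence at each $y^j$. A subsequence converges termwise to a price sequence at $s$. Along it, $p^j_{2m}$ eventually belongs both to $\partial V(h^{2m}(y^j))$ and to the interior of $\partial V(s)$. Monotonicity of $\partial V$ forces $h^{2m}(y^j)=s$. Since the sequence $y^j$ was arbitrary, (b) follows. □

Thus a strictly complementary cycle along which the constraints expand faster than $1/\beta$ is reached in finite time from all nearby states in $K$.

### 3.4 Hölder Continuity of the Shadow Price

**Theorem 3.3** *Let $n=1$ and let $\nabla f$ be locally Lipschitz. If $K$ contains no exceptional cycle, then $V$ is differentiable at every point of $K$, and $V'$ is Hölder continuous on $K$.*

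*Proof* By Theorem 3.2(c), $V$ is differentiable at every $c\in K$, and $P_t(c)\to0$.

By linear independence, the solution $v(c)$ of (8) extends to a solution $\tilde v(w)$ of the same equations, indexed by $I(c)$, that is Lipschitz in $w$ near $w(c)$. For $x\in K$ near $c$ we have $I(x)\subset I(c)$. The computation leading to (9) then gives:

$$V'(x)=(f_s+f_a\tilde v)(w(x))+\beta\,\tilde v_1(w(x))\,V'(x_1),$$

where the first coordinate $\tilde v_1$ equals $G(c)$ at $w(c)$. Choose $t$ with $P_t(c)<1/2$, and compose these identities at $c_0,\dots,c_{t-1}$. Since $V'$ is bounded on $K$, all $x,y\in K$ near $c$ satisfy:

$$|V'(x)-V'(y)|\le\tfrac12|V'(x_t)-V'(y_t)|+C\sum_{j<t}|w(x_j)-w(y_j)|.\tag{10}$$

By compactness, there are $\eta>0$ and $T$ such that (10) holds with some $t\le T$ whenever $|x-y|\le\eta$.

Define $\varrho(x,y)=\big(\sum_j\beta^j|w(x_j)-w(y_j)|^2\big)^{1/2}$. By its definition and by (4):

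$$|x-y|\le\varrho(x,y)\le C|x-y|^{1/2},\qquad\varrho(x_t,y_t)\le\beta^{-t/2}\varrho(x,y).$$

Let $\omega(u)$ be the supremum of $|V'(x)-V'(y)|$ over pairs in $K$ with $\varrho(x,y)\le u$, and let $L=\max\{4,\beta^{-T/2}\}$. By (10), $\omega(u)\le\frac12\omega(Lu)+Cu$ for $u\le\eta$. Hence the sequence $2^k\omega(\eta L^{-k})$ increases by at most $C2^{-k}$ at step $k$, and is bounded. It follows that $\omega(u)\le Cu^{\log2/\log L}$, which proves the claim. □

**Corollary 3.1** *Let $n=1$. Then $V$ is differentiable at every point of $K$ if and only if it is differentiable at every periodic point in $K$. If $\nabla f$ is locally Lipschitz and all exceptional cycles are strictly complementary, then either $K$ contains a cycle of kinks or $V'$ is Hölder continuous on $K$.*

*Proof* Combine Theorem 3.2(d), Proposition 3.1(a) and Theorem 3.3. □

## 4 Applications and Extensions

All programs in this section have $d=0$.

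### 4.1 A Kink at a Steady State

Fix $\rho>1$, and let $S=(-2\rho-2,2)$, $K=[-2\rho-1,3/2]$ and $f(b,s)=b-b^2/2$. The constraints are:

$$b\le-\rho s,\qquad-2\rho-1\le b\le3/2.$$

Since $V$ is nonincreasing, optimal choices satisfy $b\le1$. At most one constraint is then active, so Assumptions (i)–(iii) hold.

Suppose that $\beta\rho\ge1$. With $s_+=\max\{s,0\}$, the solution is:

$$h(s)=-\rho s_+,\qquad V(s)=-\rho s_+-\tfrac12\rho^2s_+^2.$$

Indeed, for this $V$ the function $b-b^2/2+\beta V(b)$ increases for $b<0$ and decreases for $b>0$, and Bellman's equation follows.

The steady state $0$ is a kink, although all the hypotheses of [4, Proposition 4.4] hold. The qualification used there ensures a unique multiplier when the objective is differentiable. Here the objective contains $V$, and the multipliers at $0$ fill $[0,1]$.

Suppose instead that $\beta\rho<1$. Then Theorem 3.3 applies, and the steady state has the constant price sequence $\lambda=1/(1+\beta\rho)$, $p=-\rho\lambda$. Along the optimal path from $y$, let $u_t=-\rho y_t-y_{t+1}\ge0$. Direct summation gives:

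$$B(y):=V(0)+py-V(y)=\sum_t\beta^t\big(\lambda u_t+\tfrac12y_{t+1}^2\big).$$

Solving $y_t=-(y_{t+1}+u_t)/\rho$ backward, with $R=2\rho+2$, yields

$$|y|\le R\rho^{-T}+(\beta\rho)^{-T}B(y)/\lambda.$$

Thus $B(2R\rho^{-T})\ge\lambda R\beta^T$ for large $T$. The Hölder exponent of $V'$ is therefore at most $\log(1/\beta)/\log\rho-1$, which tends to zero as $\beta\rho\uparrow1$. No universal exponent is possible in Theorem 3.3.

### 4.2 Monotone Controls

The optimal policy is nondecreasing when $f$ is supermodular and the graph of $D$ is a sublattice [16]. In that case no condition on cycles is needed.

**Proposition 4.1** *Let $n=1$ and $d=0$. If $K$ is an interval, $h(K)\subset\operatorname{int}K$, and $h$ is nondecreasing on $K$, then $V$ is differentiable at every point of $K$, and $V'$ is continuous on $K$.*

*Proof* All cycles are steady states. If there is a kink, Theorem 3.2 gives a kinked steady state $x\in\operatorname{int}K$ with exactly one active constraint and $\beta|G(x)|\ge1$.

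If $G(x)>0$, the terms $\nu_t$ of the bubble all have the same sign. Arbitrarily large multiples of it, with the appropriate sign, can be added to a price sequence. This contradicts the boundedness of $\partial V(x)$.

If $G(x)<0$, choose a side of $x$ on which the one-sided derivative of $V$ differs from $f_s(w(x))$. At a state $y$ with no active constraint, $\partial V(y)=\{f_s(w(y))\}$. Hence the constraint is active at all $y$ near $x$ on that side. By the implicit function theorem, $h$ has the one-sided derivative $G(x)<0$ at $x$, contradicting monotonicity. □

### 4.3 Kinked Cycles of Every Period

In Theorem 3.2, cycles cannot be replaced by steady states, and the set of kinks need not be finite. The construction below perturbs that of Boldrin and Montrucchio [7].

**Proposition 4.2** *For every $m\ge2$, there is a program with $n=1$ and $C^\infty$ primitives that satisfies Assumptions* (i)–(iii)*, and for which $K$ contains a kinked cycle of least period $m$ and infinitely many kinks.*

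*Proof* The map $Q(s)=1-2s^2$ has the cycle

$$x_t=-\cos\frac{2^{t+1}\pi}{2^m+1},\qquad0\le t<m.$$

These points increase with $t$, none is zero, and $x_0<0<x_{m-1}$. Let $\beta=1/400$ and

$$f_0(b,s)=-\tfrac12(b-Q(s))^2-100s^2+100\beta b^2.$$

The Hessian of $f_0$ is negative definite on $[-2,2]^2$.

Choose $\kappa>Q'(x_0)$ with $\beta^m\kappa\prod_{t=1}^{m-1}|Q'(x_t)|>1$, and choose $\bar x$ with $x_0<\bar x<\min\{x_1,0\}$. There is a $C^\infty$ concave function $\tilde Q$ that equals $Q$ on $[\bar x,\infty)$ and has $\tilde Q(x_0)=Q(x_0)$ and $\tilde Q'(x_0)=\kappa$. Indeed, the mean of $Q'$ over $[x_0,\bar x]$ lies strictly between $Q'(\bar x)$ and $\kappa$.

Take a small $\eta>0$ with $\tilde Q(x_0-2\eta)>x_0$, and then a small $\eta'>0$ with $Q(x_{m-1}+\eta')>x_0-\eta$. Let $\chi$ be a $C^\infty$ concave nondecreasing function with $\chi(u)=u$ for $u\le x_{m-1}$ and $\sup\chi<x_{m-1}+\eta'$. Set $\psi=\chi\circ\tilde Q$ and

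$$S=(x_0-2\eta,\ x_{m-1}+\eta'),\qquad D(s)=[x_0-\eta,\ \psi(s)],\qquad K=[x_0-\eta,\ \sup\chi].$$

The concave function $\psi$ exceeds $x_0-\eta$ at both ends of $S$, hence throughout $S$. Let $f=f_0+\varepsilon(b-\psi(s))$, with $\varepsilon>0$ small enough that the Hessian remains negative definite on the closure of $S\times S$. Assumptions (i)–(iii) hold.

Consider any orbit of $Q$ in $K$ along which $\psi=Q$. It has the price sequence with $p_t=-200s_t$ and multiplier $\varepsilon$ on the constraint $b\le\psi(s)$, so it is optimal. In particular, the cycle is optimal, strictly complementary and exceptional. It is kinked by Proposition 3.1.

Finally, let $R(u)=\sqrt{(1-u)/2}$, an inverse branch of $Q$ that maps $[x_0,x_{m-1}]$ into $(0,x_{m-1}]$. The points $R^k(x_0)$ are distinct, because $R$ is injective and $x_0<0$. For $k\ge1$ they satisfy $\psi=Q$ and $\psi'=Q'\ne0$. The optimal path from each of them therefore reaches the cycle, carries a bubble, and has multiplier $\varepsilon$ at every date. All these points are kinks. □

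### 4.4 Dense Kinks with Two State Variables

Criterion 3.1 can first fail when $n=2$, and Theorem 3.1(a) can then fail with it. In the example below, the first coordinate moves chaotically. When it hits a particular value, a constraint places the second coordinate on a kinked steady state.

**Theorem 4.1** *There is a program with $n=2$ and $C^\infty$ primitives that satisfies Assumptions* (i)–(iii) *on a nondegenerate rectangle $K$, and whose kinks are dense in $K$.*

*Proof* **The first coordinate.** Let $Q(\theta)=1-\mu\theta^2$, with positive fixed point $\theta^*$. The quantity $Q^3(0)+\theta^*$ is positive at $\mu=7/4$ and negative at $\mu=2$. Choose $\mu\in(7/4,2)$ at which it vanishes. The orbit of $0$ is then

$$0\mapsto1\mapsto1-\mu\mapsto-\theta^*\mapsto\theta^*,$$

with $1/2<\theta^*<3/4$ and $Q'(\theta^*)<-1$. The point $\xi=\mu-1\in(\theta^*,1)$ is not on this orbit, and $Q(\xi)=-\theta^*$.

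By Appendix B, every nondegenerate interval in $[-1,1]$ has an iterate containing $0$. All sufficiently late iterates then contain $\theta^*$. They are nondegenerate, so one of them also contains $0$, and the next contains $[\theta^*,1]$. Thus the set $X$ of points whose orbit meets $\xi$ is dense in $[-1,1]$. Orbits from $X$ reach $-\theta^*$ and never meet $0$.

**The program.** Write $s=(\theta,x)$ and $b=(\theta',x')$. Fix $\eta>0$ with $\mu(1+\eta)^2<2$. On $\Theta=(-1-\eta,1+\eta)$ we have $-1<Q\le1$ and $|Q'|\le4$. Let $\Psi$ be the convolution of

$$\min\{\theta+\theta^*,\ -20x-50(\theta-\theta^*),\ 1\}$$

with an even $C^\infty$ probability density of small support. Then $\Psi$ is concave and $\Psi\le1$. It equals the first affine function near $\{-\theta^*\}\times(-\infty,2]$, and the second near $s^*=(\theta^*,0)$. Choose $L>0$ with $\Psi>-L$ on $\Theta\times(-\infty,2]$, and set:

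$$S=\Theta\times(-L-1,2),\qquad K=[-1,1]\times[-L,1],\qquad\beta=1/10,$$

$$D(s)=[-1,Q(\theta)]\times[-L,\Psi(s)],\qquad f=\kappa\theta'+x'-\tfrac12|b|^2.$$

Each $D(s)$ is a nondegenerate rectangle in $K$, so Assumptions (i)–(iii) hold. Denote by $\lambda^Q$ and $\lambda^\Psi$ the multipliers of the two upper bounds.

**The bound $\theta'\le Q(\theta)$ is always active for large $\kappa$.** Let $V_0(\theta)$ be the value function for the payoff $\theta'$ alone. It is Lipschitz with modulus $20/3$, since its Bellman operator sends modulus $k$ to at most $4(1+\beta k)$. Moreover, $|V-\kappa V_0|$ is bounded independently of $\kappa$.

For $b\in K$ and $q=(q_\theta,q_x)\in\partial V(b)$, compare $V$ at $b$ and at $b+(\eta/2,0)$. This gives $q_\theta\ge-20\kappa/3-C'$, with $C'$ independent of $\kappa$. For large $\kappa\ge3$, therefore:

$$\kappa-\theta'+\beta q_\theta>0\quad\text{for all }b\in K,\ q\in\partial V(b).\tag{11}$$

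By (3), $\lambda^Q$ is always positive, so $\theta'=Q(\theta)$ along optimal paths in $K$.

**Kinks on the line $\theta=-\theta^*$.** The constant path at $s^*$ has a constant price sequence with

$$\lambda^\Psi=\frac13,\qquad\lambda^Q=\frac{\kappa-\theta^*-5/3}{1-\beta Q'(\theta^*)}>0.$$

For $x\in[-L,1]$, the same multipliers give a price sequence along the path $(-\theta^*,x),s^*,s^*,\dots$. This path is therefore optimal.

Along it, (6) reads $\delta_t=\beta\delta_{t+1}J_t$, where $J_t$ is the Jacobian matrix of $(Q,\Psi)$:

$$J_0=\begin{pmatrix}Q'(-\theta^*)&0\\1&0\end{pmatrix},\qquad J_t=\begin{pmatrix}Q'(\theta^*)&0\\-50&-20\end{pmatrix}\quad(t\ge1).$$

With $u=50/(20+Q'(\theta^*))>0$, a bubble is given by:

$$\delta_0=\beta\big(uQ'(-\theta^*)+1,\ 0\big)\ne0,\qquad\delta_t=(-\tfrac12)^{t-1}(u,1)\quad(t\ge1).$$

Hence $(-\theta^*,x)$ is a kink. Since $\Psi_x=0$ there, (3) shows that all its prices have second coordinate zero. Thus $\partial V(-\theta^*,x)$ is a nondegenerate segment parallel to the $\theta$-axis.

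**Propagation.** Suppose that $s\in K$, that $\theta\ne0$, and that $\partial V(h(s))$ is a nondegenerate segment parallel to the $\theta$-axis. Consider (3) at date $0$, with $p_1=q\in\partial V(h(s))$.

The equation for $x'$ involves only $q_x$, which is the same for all $q$. It has admissible multipliers for some $q$ by Lemma 2.1(b). It therefore has the same unique multipliers for every $q$. The equation for $\theta'$ gives $\lambda^Q=\kappa-\theta'+\beta q_\theta$, which is admissible by (11). By Lemma 2.1:

$$\partial V(s)=\big\{(\kappa-\theta'+\beta q_\theta)\,(Q'(\theta),0)+\lambda^\Psi\nabla\Psi(s):\ q\in\partial V(h(s))\big\}.$$

This is again a nondegenerate segment parallel to the $\theta$-axis. By backward induction, every point of the dense set $X\times[-L,1]$ is a kink. □

## 5 Conclusions

Under Assumptions (i)–(iii) and with one state variable, differentiability of the value function is decided on finitely many optimal cycles. Aperiodic optimal paths, however complicated, have unique shadow prices. With several state variables, a rank condition keeps the kinks nowhere dense, and it cannot simply be dropped.

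Our proofs use strong concavity and the Lipschitz continuity of the constraint gradients, and we do not know whether kinks must be eventually periodic without them. Stochastic programs also remain open, because two nearby kinks could be sustained by different histories of shocks.

## Appendices

### Appendix A. Properties of Concave Functions

We use the following facts from Rockafellar [17, Sects. 23–25 and 28]. Let $V$ be finite and concave on an open convex set, and let

$$\partial V(s)=\{p:V(y)\le V(s)+p(y-s)\text{ for all }y\}.$$

This set is nonempty, compact and convex. The correspondence $\partial V$ is upper hemicontinuous and bounded on compact sets. The function $V$ is differentiable at $s$ exactly when $\partial V(s)$ is a singleton, and its gradient is continuous on the set where it exists.

In one dimension, $\partial V(s)$ is the interval between the two one-sided derivatives, and it is nonincreasing in $s$. As $y\to s$ from one side, $\partial V(y)$ converges to the corresponding one-sided derivative.

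Finally, under Slater's condition, a maximizer of a finite concave function subject to finitely many convex inequalities satisfies the Kuhn–Tucker conditions in superdifferential form.

### Appendix B. Quadratic Maps

Let $Q(\theta)=1-\mu\theta^2$ on $[-1,1]$, with $1<\mu\le2$. If the orbit of $0$ lands on a repelling fixed point, then the points whose orbit meets $0$ are dense in $[-1,1]$.

Indeed, $Q$ has no stable periodic orbit by Singer's theorem. By the theorem of Guckenheimer and Misiurewicz, there is then no nondegenerate interval on which all iterates of $Q$ are monotone. See Collet and Eckmann [18, Sects. II.4–II.5].
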